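# A Short Reduction for Obscurable Fishermen

Claude

*Autonomous unpublished manuscript*

## Abstract

A job applicant who tries every way of leaving optional items off her CV, and then takes the best offer, leaves a record whose missing entries were chosen strategically. The main theorem of *Obscurable Fishermen* [1] rewrites such records as the result of maximizing over linear models on one common feature vector, with the same noise, choices and incomes. We give a simpler proof of this reduction under the same assumptions. We keep only the accepted application and charge every other model a quadratic penalty, so that correctness follows from one use of Cauchy–Schwarz. With $k$ optional features, this adds three variables instead of $k2^{k-1}$, and the data can be transformed without knowing the signs of the unknown coefficients. We also prove the theorem for the exact construction of [1], by a single identity.

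## 1 Introduction

The obscurable fisherman problem [1] is a variant of the village story told by Roy [10] and by Cherapanamjeri et al. [3].

A villager is looking for work on a boat. Some lines of her application, such as a test score, may be left empty, and employers fill in each empty line with its conditional expectation. She submits every possible version, receives a noisy offer for each, and signs the best one. A statistician later sees the signed offer and the application behind it. He would like to describe her choice as a maximum over linear models that all read the same features. The rejected applications, however, may contain entries that he never sees.

*Does he have to reconstruct the rejected applications at all?*

He does not. It is enough to reproduce the winning offer and to raise none of the others. The proof in [1] achieves this by rebuilding as much of each application as the data allow. It uses two construction algorithms, a variable for every conditional expectation, a sign-dependent shift, a compensating intercept, and two lemmas that track which variables can be computed. Our proof needs none of these. Every model scores the accepted application, and model $j$ pays a penalty proportional to $(j-j^\star)^2$, where $j^\star$ is the accepted version.

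Section 2 gives the model. Section 3.1 proves the reduction in this way (Theorem 3.3). Since Theorem 3.3 of [1] names a particular encoding, Section 3.2 also proves that exact statement (Theorem 3.4). Neither proof depends on the other or on a cited result. Section 3.3 explains the limits of these reductions for estimation.

### 1.1 Related works

The closest work is [1], which contains the only earlier proof of the reduction that we know. The model and assumptions come from there, as does the plan of preserving the winner's offer while raising no other. Its target is the known-index self-selection setting of Cherapanamjeri et al. [3]. Later algorithms for maximum self-selection, by Gaitonde and Mossel [5], Kalavasis et al. [6] and Zhou [11], work with fully observed features. Here the features are missing not at random in the sense of Rubin [9]. Strategic withholding is studied for classification by Krishnaswamy et al. [7] and for admissions by Liu and Garg [8]. The logistic regression method of [7] already translates features so that replacing one by zero cannot raise a score, which is also the mechanism in [1] and in Section 3.2.

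Our penalty combines two standard devices. One is the "big-$M$" penalty of mathematical programming. The other is writing $(j-j^\star)^2$ as an inner product in $\mathbb R^3$, familiar from the paraboloid lifting of Edelsbrunner and Seidel [4] and the rank-three distance matrices of Beasley and Laffey [2]. Our contribution is to use them for this reduction.

## 2 Model

### 2.1 Agents

We use the model of [1]. Each of $n$ agents has a feature vector $\mathbf x\in\mathbb R^d$ drawn from a common distribution. All our arguments concern one agent at a time, so we usually omit her index $i$. The first $k<d$ features are optional. List the subsets of $[k]$, called *obscuration patterns*, as $\mathcal O_1,\dots,\mathcal O_m$, where $m=2^k$.

**Definition 2.1** (Expected feature vector). *For $j\in[m]$, the vector $\hat{\mathbf x}_j\in\mathbb R^d$ has coordinates*

$$
\hat x_{j,h}:=\begin{cases}x_h & \text{if } h\notin\mathcal O_j,\\ \mathbb E\big[x_h\mid (x_u)_{u\notin\mathcal O_j}\big] & \text{if } h\in\mathcal O_j.\end{cases}
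$$

For a fixed $\mathbf w\in\mathbb R^d$, the agent's offers, choice and income are

$$
f_j:=\mathbf w^\top\hat{\mathbf x}_j+\varepsilon_j,\qquad j^\star\in\arg\max_{j\in[m]}f_j,\qquad y:=f_{j^\star}.
$$

The noises $\varepsilon_j$ are independent $\mathcal N(0,\sigma^2)$ variables. Our two theorems hold for every value of the noise.

### 2.2 Learner

The learner's dataset $D$ records $y$, $j^\star$ and the revealed features $(x_u)_{u\notin\mathcal O_{j^\star}}$ of each agent. He does not know $\mathbf w$. A reduction replaces each incomplete feature vector by a complete one and keeps $y$ and $j^\star$.

**Definition 2.2** (Best response). *A transformed dataset is the* best response *to $m$ models if, for every agent, their outputs $\tilde f_1,\dots,\tilde f_m$ on her transformed features satisfy*

$$
\tilde f_{j^\star}=\max_{j\in[m]}\tilde f_j=y.
$$

**Example 2.1** (One optional feature, after [1]). Let $d=2$, $k=1$ and $\mathbf w=(1,1)$, with $x_1,x_2$ independent and uniform on $(-1,2)$. The patterns $\mathcal O_1=\emptyset$ and $\mathcal O_2=\{1\}$ give the offers $f_1=x_1+x_2+\varepsilon_1$ and $f_2=\frac12+x_2+\varepsilon_2$. When $j^\star=2$, the learner cannot recover the rejected application $(x_1,x_2)$. The reduction will use only the fact that $x_1\ge-1$.

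## 3 A reduction to good fisherman self-selection

Throughout this section we make the two assumptions of [1]. All norms are Euclidean.

**Assumption 3.1** (Known conditional expectations). *The learner can evaluate each conditional expectation in Definition 2.1, given the features on which it conditions.*

In particular, he can compute $\hat{\mathbf x}_{j^\star}$ from $D$.

### 3.1 Constructing the setting with three extra variables

**Assumption 3.2** (One-sided bounds). *For each $h\in[k]$, the feature $x_h$ has a lower bound $l_h$ if $w_h>0$, and an upper bound $u_h$ if $w_h<0$.*

If $w_h=0$, let $l_h$ be any real number. Collect the bounds in a vector $\mathbf b\in\mathbb R^d$:

$$
b_h:=\begin{cases}\min\{0,l_h\}& \text{if } h\le k \text{ and } w_h\ge0,\\ \max\{0,u_h\}& \text{if } h\le k \text{ and } w_h<0,\\ 0& \text{if } h>k.\end{cases}
$$

Then $w_hx_h\ge w_hb_h$ for $h\in[k]$. Conditional expectation preserves a constant lower bound, so

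$$
w_h\hat x_{j,h}\ \ge\ w_hb_h\qquad\text{for all } j\in[m],\ h\in[k].\tag{1}
$$

**Definition 3.1** (Transformed dataset). *Let $\tilde D:=\{\tilde{\mathbf x}^{(i)},y^{(i)},j^{\star(i)}\}_{i\in[n]}$, where for each agent*

$$
r:=1+\|\hat{\mathbf x}_{j^\star}\|,\qquad \tilde{\mathbf x}:=\big(\hat{\mathbf x}_{j^\star},\ r,\ rj^\star,\ r(j^\star)^2\big)\in\mathbb R^{d+3}.
$$

Computing $\tilde D$ requires no information about $\mathbf w$ or $\mathbf b$.

**Theorem 3.3** (Reduction to self-selection). *Let $L:=\|\mathbf w\|(1+\|\mathbf b\|)$. With the original noises $\varepsilon_j$, the dataset $\tilde D$ is the best response to the $m$ linear models*

$$
\tilde f_j:=\tilde{\mathbf w}_j^\top\tilde{\mathbf x}+\varepsilon_j,\qquad \tilde{\mathbf w}_j:=\big(\mathbf w,\ -Lj^2,\ 2Lj,\ -L\big).
$$

*Proof.* Expanding the inner product gives

$$
\tilde f_j=\mathbf w^\top\hat{\mathbf x}_{j^\star}-Lr\,(j-j^\star)^2+\varepsilon_j,
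$$

so $\tilde f_{j^\star}=y$. Now let $j\ne j^\star$. The vectors $\hat{\mathbf x}_{j^\star}$ and $\hat{\mathbf x}_j$ agree outside $[k]$, so (1) and Cauchy–Schwarz give

$$
\mathbf w^\top(\hat{\mathbf x}_{j^\star}-\hat{\mathbf x}_j)\ \le\ \sum_{h\in[k]}w_h(\hat x_{j^\star,h}-b_h)\ \le\ \|\mathbf w\|\big(\|\hat{\mathbf x}_{j^\star}\|+\|\mathbf b\|\big)\ \le\ Lr.
$$

Since $(j-j^\star)^2\ge1$, it follows that $\tilde f_j\le \mathbf w^\top\hat{\mathbf x}_j+\varepsilon_j=f_j\le y$. ∎

No offer is raised, so a unique best choice remains unique.

**Remark** (Smaller coefficients). The entries of $\tilde{\mathbf w}_j$ can be as large as $4^kL$ in absolute value. This can be avoided by using $d+2k$ variables. Let $\mathbf a_j\in\{0,1\}^k$ be the indicator vector of $\mathcal O_j$, and take

$$
\tilde{\mathbf x}=\big(\hat{\mathbf x}_{j^\star},\ r\mathbf a_{j^\star},\ r(\mathbf 1-\mathbf a_{j^\star})\big),\qquad \tilde{\mathbf w}_j=\big(\mathbf w,\ -L(\mathbf 1-\mathbf a_j),\ -L\mathbf a_j\big).
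$$

Every coefficient now has absolute value at most $L$. The same proof applies, with $|\mathcal O_j\triangle\mathcal O_{j^\star}|$ in place of $(j-j^\star)^2$.

### 3.2 The original construction

Inequality (1) also settles the encoding used in [1]. We mark its vectors with bars and describe them in closed form. Appendix A.1 matches this description to the pseudocode of [1].

**Definition 3.2** (Encoding of [1]). *The vector $\bar{\mathbf x}$ has $d+k2^{k-1}$ coordinates, or* slots*, of two kinds. A* blank *slot has value $0$.*

- *For $h\in[d]$, slot $(h)$ holds $x_h-b_h$ if $h\notin\mathcal O_{j^\star}$, and is blank otherwise.*
- *For $j\in[m]$ and $h\in\mathcal O_j$, slot $(h,j)$ holds $\hat x_{j,h}-b_h$ if $\mathcal O_{j^\star}\subseteq\mathcal O_j$, and is blank otherwise.*

*Model $j$* reads *feature $h$ from slot $(h,j)$ if $h\in\mathcal O_j$, and from slot $(h)$ otherwise. For each $h\in[d]$, the vector $\bar{\mathbf w}_j$ has $w_h$ in that slot. Its other entries are $0$.*

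**Theorem 3.4** (Theorem 3.3 of [1]). *With the original noises $\varepsilon_j$, the dataset $\{1,\bar{\mathbf x}^{(i)},y^{(i)},j^{\star(i)}\}_{i\in[n]}$ is the best response to the $m$ models $\bar f_j:=w_0+\bar{\mathbf w}_j^\top\bar{\mathbf x}+\varepsilon_j$, where $w_0:=\mathbf w^\top\mathbf b$.*

*Proof.* Let $M_j\subseteq[k]$ be the set of features that model $j$ reads from a blank slot. For every other feature $h$, it reads $\hat x_{j,h}-b_h$. Since $f_j=w_0+\mathbf w^\top(\hat{\mathbf x}_j-\mathbf b)+\varepsilon_j$, we get

$$
\bar f_j=f_j-\sum_{h\in M_j}w_h(\hat x_{j,h}-b_h).
$$

Each summand is nonnegative by (1), and $M_{j^\star}=\emptyset$ by Definition 3.2. Hence $\bar f_j\le f_j\le y=\bar f_{j^\star}$ for all $j$. ∎

The mechanism in this second proof is that of [1]. The displayed identity replaces both of the lemmas used there.

### 3.3 On estimating $\mathbf w$

In either construction, $\mathbf w$ can be read off from any one of the new coefficient vectors. Corollary 3.1 of [1] goes on to apply the estimator of [3] to the transformed data. That step requires more than the reduction theorem provides. The reduction is a statement about each realization of the noise, whereas [3] draws independent Gaussian noise *conditionally on the features*. The transformed features depend on $j^\star$, and therefore on the noise.

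**Proposition 3.5** (The transformed features reveal the choice). *In Example 2.1, $j^\star$ is almost surely a function of $\tilde{\mathbf x}$, and also of $\bar{\mathbf x}$. Consequently, neither transformed dataset has the law of maximum self-selection over linear models whose noises, given the features, are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$.*

The proof is in Appendix A.2. The proposition does not affect Theorems 3.3 and 3.4, and it does not rule out estimating $\mathbf w$. It shows that an estimation guarantee needs a separate argument under either encoding. We do not claim one here.

## 4 Conclusion and Future Work

The reduction from obscurable to good fishermen follows from a quadratic penalty and a one-sided bound on the rejected applications. This proof uses $d+3$ variables and a data transformation that does not involve the unknown coefficients. The statement for the original encoding follows from the same bound and one identity.

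There are still $2^k$ models, one for each noise variable. A natural next step is to estimate $\mathbf w$ by a method that accounts for the dependence in Proposition 3.5, ideally in time polynomial in $d$.

## A Supplementary material

### A.1 Definition 3.2 and the algorithms of [1]

This subsection translates notation, to confirm that Theorem 3.4 is the statement made in [1].

*Shifts and intercept.* For optional $h$, Algorithm 1 of [1] adds $|\min\{0,l_h\}|$ when $w_h\ge0$ and subtracts $|\max\{0,u_h\}|$ when $w_h<0$. Both operations subtract $b_h$. The intercept in [1] is

$$
\sum_{h\in[k]}w_h\Big(-\mathbb 1_{w_h\ge0}\,|\min\{0,l_h\}|+\mathbb 1_{w_h<0}\,|\max\{0,u_h\}|\Big)=\mathbf w^\top\mathbf b.
$$

*Features.* The first and last loops of Algorithm 1 produce the slots $(h)$ for $h\le k$ and $h>k$, respectively. The middle loop produces one slot $(h,j)$ for each pattern $\mathcal O_j$ containing $h$. We read the pseudocode's $S\cup[h]$ as $S\cup\{h\}$, as its accompanying comment indicates. That loop writes $0$ when some conditioning feature is missing, which is the condition $\mathcal O_{j^\star}\not\subseteq\mathcal O_j$.

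*Coefficients.* Algorithm 2 visits the same slots in the same order. For model $j$, it writes $w_h$ in slot $(h)$ when $h\notin\mathcal O_j$ and in slot $(h,j)$ when $h\in\mathcal O_j$. It writes $0$ everywhere else, so its output is $\bar{\mathbf w}_j$.

### A.2 Proof of Proposition 3.5

Coordinate $d+2$ of $\tilde{\mathbf x}$ divided by coordinate $d+1$ equals $j^\star$. For $\bar{\mathbf x}$, note that $b_1\le-1$ in Example 2.1. Slot $(1)$ therefore holds $x_1-b_1>0$ almost surely when $j^\star=1$, and it holds $0$ when $j^\star=2$. So either feature vector determines $j^\star$.

Suppose instead that two linear models have independent $\mathcal N(0,\sigma^2)$ noises given the features. The difference of their outputs is then conditionally Gaussian with variance $2\sigma^2>0$. Each model wins with conditional probability strictly between $0$ and $1$, so the features cannot determine the winner. ∎
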